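\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{Kernels without Spurious Minima of the\\ Fixed-Weight Discrepancy on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Kernels without Spurious Minima on the Line}
\institute{}
\maketitle

\begin{abstract}
We study the local minimizers of the maximum mean discrepancy functional
$\F_\nu = \mathcal D_K^2(\cdot,\nu)$ over ordered particles with fixed weights on the real line.
For the negative distance kernel, $\F_\nu$ is known to be convex along geodesics.
Convexity is lost for the twice continuously differentiable kernels
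$K_\varepsilon(x,y) = -|x-y| - \varepsilon e^{-|x-y|/\varepsilon}$, $\varepsilon>0$.
We show that there is nevertheless exactly one local minimizer, for every target $\nu \in \P_2(\R)$,
every number of particles and all weights.
Gradient descent with step size less than $\varepsilon$ finds it from any distinct initial particles,
and the Wasserstein gradient flow converges to $\nu$ from every atomless measure in $\P_2(\R)$.
Conversely, consider the continuous, translation invariant kernels which induce a metric
and have a continuous second derivative off the diagonal that vanishes at infinity.
Up to constants, the distance kernel and the kernels $K_\varepsilon$ are the only ones without spurious local minimizers.
Every other one, in particular every Riesz kernel with exponent $r \in (0,2)\setminus\{1\}$,
has a spurious minimizer for a suitable target and at most seven particles with unequal weights.

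\keywords{Maximum mean discrepancy \and Wasserstein gradient flows \and Smoothed distance kernel \and Local minimizers.}
\end{abstract}

\section{Introduction}
A common way to approximate a probability measure $\nu$ by particles is to move them along the
Wasserstein gradient flow \cite{AGS} of a maximum mean discrepancy (MMD) functional
$\F_\nu \coloneqq \mathcal D_K^2(\cdot,\nu)$, see \cite{AKSG}.
Since $\F_\nu$ is rarely convex along geodesics, one usually has to settle for stationary configurations \cite{CKKBO}.
The negative distance kernel $K_0(x,y) \coloneqq -|x-y|$ on the line is an exception.
Hertrich, Beinert, Gr\"af and Steidl \cite{HBGS} proved that here $\F_\nu$ is convex for every target,
and the flows were described in detail in \cite{DSBHS}.
The authors of \cite{HBGS} also point to two limits of their argument.
It does not carry over directly to the Riesz kernels $-|x-y|^r$ with $r \in (1,2)$,
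and their example of a smooth kernel has a non-convex energy landscape.

Both cases have been studied since.
For Riesz kernels and targets with suitably integrable densities, particle flows approach the set of
critical configurations, which can contain saddle points in dimensions $d \ge 2$ \cite{RSW}.
Rux, Quellmalz and Steidl \cite{RQS} smooth the distance kernel by compactly supported filters,
so that particles remain particles along the flow.
For Sobolev kernels smoother than the Coulomb kernel on the torus,
the flow converges to regular positive targets if it starts close to them \cite{CCCF}.
For a class of twice differentiable kernels on closed manifolds, it converges
to the uniform target from every $L_p$ density, $p>1$ \cite{LR}.
If the weights are optimized as well, spurious local minimizers are excluded in \cite{LKS},
under conditions on the kernel, for targets with at most as many atoms as there are particles.
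The classical uniqueness theorems for locally optimal quantizers \cite{Kie} and free knot splines \cite{BCSW}
also restrict the target, namely by log-concavity assumptions.

In this paper, we ask which kernels on the line share the following consequence of convexity with $K_0$:
for every target and all fixed weights, every locally optimal configuration of ordered particles is globally optimal.
We answer this question within a class of translation invariant kernels which contains the usual ones, see Definition~\ref{def:adm}.
Up to constants, the only further kernels are the convolutions $K_\varepsilon$ of $K_0$ with Laplace densities (Theorem~\ref{thm:class}).
Thus the distance kernel can be smoothed without creating spurious minimizers, but only in this way,
and for the other Riesz kernels no change of coordinates restores convexity for all targets and weights.
For $K_\varepsilon$, every stationary configuration of distinct particles is the global minimizer for its ordered weights (Theorem~\ref{thm:stat}).
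Gradient descent converges to it, and the Wasserstein gradient flow converges to the target
exactly if no atom of the initial measure has to be split (Theorem~\ref{thm:flow}).
To our knowledge, these properties were not known for any twice differentiable kernel and arbitrary targets.
The positive results include equal weights, while the counterexamples use one light particle.

\paragraph{Outline of the paper.}
Section~\ref{sec:pre} introduces the kernels and the sets of measures on which we minimize.
In Section~\ref{sec:stat}, we analyze the stationary measures for $K_\varepsilon$,
and Section~\ref{sec:flow} deals with the convergence of the flows.
Spurious minimizers for all other kernels of the class are constructed in Section~\ref{sec:other}.
We give two examples in Section~\ref{sec:ex} and close with open questions in Section~\ref{sec:conc}.

\section{Discrepancies on Restricted Sets}\label{sec:pre}
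Let $\P_2(\R)$ be the space of probability measures with finite second moment, equipped with the Wasserstein distance $W_2$.
We write $R_\mu(x) \coloneqq \mu((-\infty,x])$ for the \emph{cumulative distribution function} and
$Q_\mu(s) \coloneqq \min\{x : R_\mu(x) \ge s\}$, $s \in (0,1)$, for the \emph{quantile function} of $\mu$.
The map $\mu \mapsto Q_\mu$ is an isometry onto the closed convex cone of nondecreasing functions in $L_2((0,1))$ \cite[Thm~2.18]{Vil}.
The maximal open intervals on which $Q_\mu$ is constant are
\[
I_\mu(x) \coloneqq \bigl(R_\mu(x-),R_\mu(x)\bigr), \qquad x \text{ an atom of } \mu .
\]
For $\mu_0 \in \P_2(\R)$, we consider the \emph{restricted set}
\[
\S(\mu_0) \coloneqq \{\mu \in \P_2(\R) : Q_\mu \text{ is constant on } I_{\mu_0}(x) \text{ for every atom } x \text{ of } \mu_0\}.
\]
It is closed, and its quantile functions form a convex set.
If $\mu_0$ has no atoms, then $\S(\mu_0) = \P_2(\R)$.
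If $\mu_0 = \sum_{i=1}^N p_i \delta_{x_i}$ with $x_1 < \dots < x_N$ and weights $p_i>0$, then
\[
\S(\mu_0) = \S_p \coloneqq \Bigl\{ \sum_{i=1}^N p_i \delta_{y_i} : y_1 \le \dots \le y_N \Bigr\},
\]
and $W_2$ is a weighted Euclidean distance of the positions.
For equal weights, $\S_p$ is the set of all empirical measures with $N$ points.
A local minimizer of a functional on $\S(\mu_0)$ with respect to $W_2$ is called \emph{spurious}
if it is not a global minimizer on $\S(\mu_0)$.

For a symmetric kernel $K$, the \emph{MMD functional} with target $\nu \in \P_2(\R)$ is
\[
\F_\nu(\mu) = \mathcal D_K^2(\mu,\nu) \coloneqq \frac12 \int_\R \int_\R K(x,y) \d(\mu-\nu)(x) \d(\mu-\nu)(y).
\]

\begin{definition}\label{def:adm}
A kernel $K(x,y) = -\psi(x-y)$ is called \emph{admissible} if $\psi$ is even and continuous,
$\psi \in C^2(\R\setminus\{0\})$ with $\psi''(x) \to 0$ as $|x| \to \infty$,
and $\mathcal D_K^2(\mu,\nu) > 0$ for all $\mu \ne \nu$ in $\P_2(\R)$.
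\end{definition}

Examples are the Riesz kernels with $r \in (0,2)$, the Gaussian, Laplace and Mat\'ern kernels,
and the smoothed distance kernels of \cite{RQS}.
We are especially interested in the admissible kernels
\[
K_\varepsilon(x,y) \coloneqq -\psi_\varepsilon(x-y), \qquad
\psi_0(x) \coloneqq |x|, \qquad
\psi_\varepsilon(x) \coloneqq |x| + \varepsilon e^{-|x|/\varepsilon}, \quad \varepsilon > 0 .
\]
Here $\psi_\varepsilon$ is the convolution of $\psi_0$ with the Laplace density $\frac{1}{2\varepsilon} e^{-|\cdot|/\varepsilon}$.
By \cite[Lem~1]{HBGS}, the map $Q_\mu \mapsto \F_\nu(\mu)$ is convex for $K_0$ and every $\nu \in \P_2(\R)$.
Hence $K_0$ has no spurious local minimizers on any $\S(\mu_0)$.

\section{Stationary Measures for the Smoothed Distance Kernel}\label{sec:stat}
In this and the next section, we fix $K = K_\varepsilon$ with $\varepsilon>0$ and a target $\nu \in \P_2(\R)$.
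Dividing space and time by $\varepsilon$, we can assume $\varepsilon = 1$ in all computations. Set
\[
k(x) \coloneqq \tfrac12 e^{-|x|}, \qquad D_\mu \coloneqq R_\mu - R_\nu, \qquad
w_\mu \coloneqq k * D_\mu = \tfrac12 \psi_1' * (\mu-\nu).
\]
The function $w_\mu$ is in $H^2(\R) \cap C^1(\R)$, vanishes at $\pm\infty$ together with its derivative, and fulfills
\begin{equation}\label{eq:ode}
w_\mu - w_\mu'' = D_\mu \quad \text{a.e.}, \qquad w_\mu' = k*(\mu-\nu), \qquad |w_\mu'| \le \tfrac12 .
\end{equation}
We write $\|g\|^2 \coloneqq \int_\R g^2 + (g')^2 \d x$ for the norm of $H^1(\R)$.
By \eqref{eq:ode}, the integral $\int g D_\mu$ is the $H^1$ inner product of $g$ and $w_\mu$.
Since $\psi_1'' = 2k$, integration by parts in both variables gives
\begin{equation}\label{eq:dual}
\F_\nu(\mu) = \int_\R w_\mu D_\mu \d x = \|w_\mu\|^2 = \max_{g \in H^1(\R)} \Bigl\{ 2\int_\R g D_\mu \d x - \|g\|^2 \Bigr\}.
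\end{equation}
For a second measure $\tilde\mu$ and $n \coloneqq R_{\tilde\mu} - R_\mu$, we obtain
\begin{equation}\label{eq:expand}
\F_\nu(\tilde\mu) - \F_\nu(\mu) = 2\int_\R w_\mu n \d x + \int_\R (k*n)\, n \d x ,
\end{equation}
where the last term equals $\mathcal D_K^2(\tilde\mu,\mu)$.
We have $\int w_\mu n \d x = -\int_0^1 \int_{Q_\mu(s)}^{Q_{\tilde\mu}(s)} w_\mu \d x \d s$ and $\int |n| \d x \le W_2(\tilde\mu,\mu)$.
Together with $|w_\mu'| \le \frac12$ and $k \le \frac12$, this yields
\begin{equation}\label{eq:taylor}
\Bigl| \F_\nu(\tilde\mu) - \F_\nu(\mu) + 2\int_0^1 w_\mu(Q_\mu)\,(Q_{\tilde\mu} - Q_\mu) \d s \Bigr| \le W_2^2(\tilde\mu,\mu).
\end{equation}
Thus $2w_\mu$ is the velocity field of steepest descent.
We call $\mu$ \emph{stationary} if $w_\mu = 0$ on $\supp\mu$.
For such $\mu$, a point $x \in \R$ is called \emph{active} if $w_\mu(x) = 0$ and $w_\mu'(x) > 0$.
The first lemma splits $w_\mu$ into pieces which belong to one atom each.

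\begin{lemma}\label{lem:cells}
Let $\mu$ be stationary, $w \coloneqq w_\mu$ and $D \coloneqq D_\mu$.
Every active point $x$ lies in a possibly unbounded \emph{cell} $C_x = (z_-,z_+)$ such that
\begin{enumerate}[\upshape i)]
\item $w<0$ on $(z_-,x)$, $w>0$ on $(x,z_+)$, $w(z_\pm) = 0$, and $w' < w'(x)$ on $C_x \setminus\{x\}$;
\item $D(x-) < 0 < D(x+)$, so that $x$ is an atom of $\mu$, and $C_x \cap \supp\mu = \{x\}$;
\item there is $f \in C_{\mathrm c}^\infty(C_x)$ with $f = 1$ near $x$ and $w'(x)\|f\|^2 < \mu(\{x\})$.
\end{enumerate}
The cells are pairwise disjoint, and $w = 0$ outside their union.
\end{lemma}

\begin{proof}
i) Let $(a,b)$ be a component of $\{w>0\}$.
It carries no mass of $\mu$, so that $u \coloneqq w'$ fulfills $u'' = u + \nu$ on $(a,b)$ in the sense of distributions.
The set $(a,b) \cap \{u>0\}$ is nonempty, and $u$ is convex on each of its components.
Since $u(b) \le 0$, the function $u$ tends to zero at the right end of such a component.
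Being positive and convex, it is strictly decreasing there.
Hence the left end must be $a$, with $a > -\infty$ and $u(a)>0$.
Thus $a$ is active and $w' < w'(a)$ on $(a,b)$.
By reflection, every component of $\{w<0\}$ has an active point as its right end, with the same bound for $w'$.
Conversely, an active point separates a component of $\{w<0\}$ from one of $\{w>0\}$.
This proves i) and the last assertion.

ii) Put $h \coloneqq w'(x)$ and $\ell_\pm \coloneqq |z_\pm - x|$.
Between $x$ and $z_\pm$, let $f_0(y) \coloneqq \sinh|z_\pm - y|/\sinh \ell_\pm$, or $f_0(y) \coloneqq e^{-|y-x|}$ if $\ell_\pm = \infty$.
Outside $C_x$, let $f_0 \coloneqq 0$.
By stationarity, $C_x\setminus\{x\}$ does not meet $\supp\mu$, so that $D$ is nonincreasing on $(x,z_+)$.
Integrating \eqref{eq:ode} by parts, we get
\[
h = \int_x^{z_+} D f_0 \d y \le D(x+) \tanh(\ell_+/2).
\]
Hence $D(x+)>0$, and in the same way $D(x-)<0$.

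iii) The last estimate implies $h \coth \ell_+ < D(x+)$.
For $\ell_+ < \infty$, this is due to $\tanh(\ell_+/2) < \tanh\ell_+$.
For $\ell_+ = \infty$, the estimate itself is strict because $D$ vanishes at infinity.
Similarly, $h\coth\ell_- < -D(x-)$. Therefore
\[
h\|f_0\|^2 = h(\coth\ell_- + \coth\ell_+) < D(x+) - D(x-) \le \mu(\{x\}).
\]
Finally, we approximate $f_0$ in $H^1(\R)$ by functions in $C_{\mathrm c}^\infty(C_x)$ which equal one near $x$. \qed
\end{proof}

Next we attach a function of one variable to each cell.
Let $x$ be active with $C_x = (z_-,z_+)$, $I_\mu(x) = (s_-,s_+)$ and $p \coloneqq s_+ - s_-$.
Moving the atom to a point $y$ of the closure $\overline{C_x} \subset \R$ changes $D_\mu$ on the cell into
$D^y \coloneqq s_- + p\,1_{[y,\infty)} - R_\nu$.
Let $\mathcal G_x(y)$ be the set of all $g \in H^1(\R)$ which vanish outside $C_x$ and fulfill
$g \le 0$ on $(z_-,y)$ and $g \ge 0$ on $(y,z_+)$. We define
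\[
\Phi_x(y) \coloneqq \sup_{g \in \mathcal G_x(y)} \Bigl\{ 2\int_\R g D^y \d u - \|g\|^2 \Bigr\}.
\]
The sign constraints make this function convex.
The proof exchanges maxima and minima, which is a standard device for submodular problems.

\begin{lemma}\label{lem:convex}
The function $\Phi_x$ is convex on $\overline{C_x}$. Its unique minimizer is $x$, and $\Phi_x(x) = \|w_\mu 1_{C_x}\|^2$.
\end{lemma}

\begin{proof}
Splitting $g$ at $y$, we have $\Phi_x = \Phi^- + \Phi^+$, where
\[
\Phi^+(y) \coloneqq \sup\Bigl\{ 2\int_\R g \varphi \d u - \|g\|^2 : g \in H^1(\R),\ g \ge 0,\ g = 0 \text{ outside } (y,z_+) \Bigr\}
\]
with $\varphi \coloneqq s_+ - R_\nu$, and $\Phi^-$ is its counterpart on $(z_-,y)$.
The function $\Phi^+$ is defined and nonincreasing on all of $\R$.
It is finite, since $z_+ = \infty$ implies $s_+ = 1$ and thus $\varphi \in L_2((y,\infty))$.
Let $g$ be feasible for $y$ and let $t>0$. Then
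\[
g_1 \coloneqq \max\{g, g(\cdot+t)\} \qquad\text{and}\qquad g_2 \coloneqq \min\{g(\cdot-t), g\}
\]
are feasible for $y-t$ and $y+t$, respectively.
As $g_2(\cdot+t) = \min\{g,g(\cdot+t)\}$, we have $\|g_1\|^2 + \|g_2\|^2 = 2\|g\|^2$.
With $m \coloneqq g_1 - g \ge 0$, it holds $g - g_2 = m(\cdot - t)$. Since $\varphi$ is nonincreasing, we obtain
\[
\int_\R (g_1 + g_2 - 2g)\,\varphi \d u = \int_\R m\,\bigl(\varphi - \varphi(\cdot+t)\bigr) \d u \ge 0 .
\]
Hence $\Phi^+(y-t) + \Phi^+(y+t) \ge 2\Phi^+(y)$, and the monotone function $\Phi^+$ is convex.
By reflection, so is $\Phi^-$.

Now put $w \coloneqq w_\mu 1_{C_x} \in H^1(\R)$ and $h \coloneqq w'(x)$. For $g$ vanishing outside $C_x$, equation \eqref{eq:ode} gives
\[
2\int_\R g D^y \d u - \|g\|^2 = \|w\|^2 - \|g-w\|^2 - 2p\int_x^y g \d u .
\]
Since $w \in \mathcal G_x(x)$, we get $\Phi_x(x) = \|w\|^2$.
For $y$ close to $x$, we choose $g \coloneqq w - w(y) f$ with $f$ from Lemma~\ref{lem:cells}\,iii).
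In a fixed neighborhood of $x$, the function $w$ is increasing and $g = w - w(y)$.
On the rest of $\supp f$, the function $|w|$ is bounded away from zero.
Thus $g \in \mathcal G_x(y)$ for $y$ sufficiently close to $x$, and
\[
\Phi_x(y) - \Phi_x(x) \ge 2p\int_x^y \bigl(w(y) - w(u)\bigr) \d u - w(y)^2\|f\|^2
= h\bigl(p - h\|f\|^2\bigr)(y-x)^2 + o\bigl((y-x)^2\bigr).
\]
So $x$ is a strict local minimizer of a convex function, and hence its unique minimizer. \qed
\end{proof}

The sum of the functions $\Phi_x$ turns out to be a convex minorant of $\F_\nu$ which touches at $\mu$.

\begin{theorem}\label{thm:stat}
Let $K = K_\varepsilon$ with $\varepsilon>0$, and let $\mu \in \P_2(\R)$ be stationary for the target $\nu \in \P_2(\R)$.
Then $\F_\nu(\tilde\mu) > \F_\nu(\mu)$ for every $\tilde\mu \ne \mu$ in $\P_2(\R)$ such that $Q_{\tilde\mu}$ is constant on $I_\mu(x)$ for all active points $x$.
In particular, $\mu$ is the unique minimizer of $\F_\nu$ on $\S(\mu)$.
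\end{theorem}

\begin{proof}
For an active point $x$, let $\tilde x$ be the value of $Q_{\tilde\mu}$ on $I_\mu(x) = (s_-,s_+)$,
and let $y_x$ be the point of $\overline{C_x}$ nearest to $\tilde x$.
Then $R_{\tilde\mu} \le s_-$ on $(z_-,y_x)$ and $R_{\tilde\mu} \ge s_+$ on $(y_x,z_+)$.
Hence $g D_{\tilde\mu} \ge g D^{y_x}$ for all $g \in \mathcal G_x(y_x)$.
We insert finite sums of such functions, taken from different cells, into \eqref{eq:dual}.
By Lemmas~\ref{lem:cells} and~\ref{lem:convex}, this gives
\[
\F_\nu(\tilde\mu) \ge \sum_{x \text{ active}} \Phi_x(y_x) \ge \sum_{x \text{ active}} \|w_\mu 1_{C_x}\|^2 = \|w_\mu\|^2 = \F_\nu(\mu).
\]
In the case of equality, we have $y_x = x$ and thus $\tilde x = x$ for all active points.
Then $w_\mu\,(R_{\tilde\mu} - R_\mu) \ge 0$ on $\R$, and \eqref{eq:expand} yields $\mathcal D_K^2(\tilde\mu,\mu) = 0$, i.e., $\tilde\mu = \mu$. \qed
\end{proof}

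\begin{corollary}\label{cor:local}
Let $K = K_\varepsilon$ with $\varepsilon>0$ and $\mu_0,\nu \in \P_2(\R)$.
Then every local minimizer of $\F_\nu$ on $\S(\mu_0)$ is the unique global minimizer on $\S(\mu_0)$.
\end{corollary}

\begin{proof}
Let $\mu$ be a local minimizer.
For $\xi \in C_{\mathrm c}^\infty(\R)$ and small $|t|$, the push-forward $(\Id + t\xi)_\#\mu$ is in $\S(\mu_0)$.
By \eqref{eq:taylor}, we get $\int w_\mu \xi \d\mu = 0$, so that $\mu$ is stationary.
By Theorem~\ref{thm:stat}, it remains to show that for every active $x$ the interval $I_\mu(x) = (s_-,s_+)$
is contained in one of the intervals $I_{\mu_0}(\cdot)$.

If not, then by connectedness some $s \in (s_-,s_+)$ lies in none of them.
Put $\alpha \coloneqq s - s_-$ and $\beta \coloneqq s_+ - s$,
and replace the isolated atom at $x$ by $\alpha\delta_{x - t/\alpha} + \beta\delta_{x + t/\beta}$.
For small $t>0$, the new measure is in $\S(\mu_0)$, and in \eqref{eq:expand} we have
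$n = \alpha 1_{[x-t/\alpha,x)} - \beta 1_{[x,x+t/\beta)}$.
Since $\int n \d u = 0$ and $k$ is Lipschitz continuous, the last term in \eqref{eq:expand} is $O(t^3)$.
The first one equals $-w_\mu'(x)(\alpha^{-1} + \beta^{-1})t^2 + o(t^2)$.
This contradicts local minimality. \qed
\end{proof}

\section{MMD Flows with the Smoothed Distance Kernel}\label{sec:flow}
Since $K_\varepsilon$ has a Lipschitz continuous gradient, there is a unique Wasserstein gradient flow $\gamma$ of $\F_\nu$
starting at any $\mu_0 \in \P_2(\R)$, and it transports $\mu_0$ along the velocity field
$v_{\gamma(t)}$, where $v_\mu \coloneqq \psi_\varepsilon' * (\mu-\nu)$, see \cite{AGS,AKSG}.
For $\varepsilon=1$, the quantile functions $Q_t \coloneqq Q_{\gamma(t)}$ thus fulfill
\begin{equation}\label{eq:flow}
\partial_t Q_t(s) = 2w_{\gamma(t)}(Q_t(s)) = \int_0^1 \psi_1'\bigl(Q_t(s) - Q_t(u)\bigr) \d u + 1 - 2R_{k*\nu}(Q_t(s)).
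\end{equation}
By \eqref{eq:ode}, equal quantiles stay equal and distinct ones never meet. In particular, $\gamma(t) \in \S(\mu_0)$.
From \eqref{eq:taylor}, we get $\frac{\mathrm d}{\mathrm dt}\F_\nu(\gamma(t)) = -4\int w_{\gamma(t)}^2 \d\gamma(t)$.
The right-hand side of \eqref{eq:flow} is a bounded Lipschitz map of $Q_t \in L_2((0,1))$.
Hence the dissipation is integrable and Lipschitz continuous in time, and tends to zero.
Therefore all limit points of $\gamma(t)$ as $t \to \infty$ are stationary.
The next lemma shows that they exist.

\begin{lemma}\label{lem:compact}
There is a finite function $B \in L_2((0,1))$ with $|Q_t| \le B$ for all $t \ge 0$.
In particular, $\{\gamma(t) : t \ge 0\}$ is relatively compact in $\P_2(\R)$.
\end{lemma}

\begin{proof}
Let $q(u) \coloneqq \max\{Q_0(u), Q_{k*\nu}(\frac{1+u}{2})\}$, which defines a function in $L_2((0,1))$, and set
\[
Z(s,t) \coloneqq \int_s^1 \bigl(Q_t(u) - q(u)\bigr) \d u, \qquad M(t) \coloneqq \max_{s \in [0,1]} Z(s,t).
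\]
Then $M$ is Lipschitz continuous with $M(0) = 0$. As $\psi_1'$ is odd and bounded by one, \eqref{eq:flow} gives
\[
\partial_t Z(s,t) \le \int_s^1 \bigl(1 + s - 2R_{k*\nu}(Q_t(u))\bigr) \d u .
\]
Let $s$ maximize $Z(\cdot,t)$. For $u \in (s,1)$, we have $\int_s^u (Q_t - q) \ge 0$,
and monotonicity implies $Q_t(u) \ge Q_{k*\nu}(\frac{1+s}{2})$.
Hence $\partial_t Z(s,t) \le 0$.
If $M$ is differentiable at $t>0$, then $M'(t) = \partial_t Z(s,t)$, because $M - Z(s,\cdot)$ is minimal at $t$.
Thus $M \le 0$, and $Q_t(s) \le \frac{1}{1-s}\int_s^1 q \d u$ for all $s \in (0,1)$.
This bound is in $L_2((0,1))$ by Hardy's inequality. A lower bound follows by reflection.
Compactness is a consequence of Helly's selection theorem and dominated convergence. \qed
\end{proof}

There can be a continuum of stationary measures, and the flow compresses mass near their atoms with $w_\mu'<0$.
We show that the expansion near the active atoms prevails if it is measured by
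the Stieltjes measure $\omega$ of $Q_\nu$ on $(0,1)$.
For stationary $\mu$, let $b_\mu(s) \coloneqq w_\mu'(x)$ if $s \in I_\mu(x)$ for an atom $x$ of $\mu$, and $b_\mu(s) \coloneqq 0$ otherwise.
We denote the positive and negative parts by $b_\mu^\pm$.

\begin{lemma}\label{lem:expansion}
If $\mu \ne \nu$ is stationary, then $\int b_\mu^- \d\omega \le 1$ and $\int b_\mu^- \d\omega < \int b_\mu^+ \d\omega$.
\end{lemma}

\begin{proof}
Put $w \coloneqq w_\mu$. Let $x$ be active with $C_x = (z_-,z_+)$ and $I_\mu(x) = (s_-,s_+)$.
Let $M_x^\pm$ be the maximum of $|w|$ between $x$ and $z_\pm$, and define the possibly infinite limits
\[
c_x^- \coloneqq \lim_{s \downarrow s_-} Q_\nu(s), \qquad c_x^+ \coloneqq \lim_{s \uparrow s_+} Q_\nu(s).
\]
Then $\omega(I_\mu(x)) = c_x^+ - c_x^-$, and $c_x^- < x < c_x^+$ by Lemma~\ref{lem:cells}\,ii).
If $c_x^+ < z_+$, then $D_\mu \le 0$ on $[c_x^+,z_+)$, so that $w$ is convex there by \eqref{eq:ode} and decreases to zero.
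In any case, $M_x^+$ is attained in $(x,c_x^+]$, and Lemma~\ref{lem:cells}\,i) gives $M_x^+ < w'(x)(c_x^+ - x)$.
Adding the same estimate on the left, we get
\begin{equation}\label{eq:active}
M_x^- + M_x^+ < w'(x)\,\omega(I_\mu(x)).
\end{equation}

An atom $z$ with $w'(z)<0$ is the right end of a cell $C_x$ and the left end of a cell $C_{\tilde x}$. Hence
\[
\omega(I_\mu(z)) \le c_{\tilde x}^- - c_x^+ \le \max\{z - c_x^+,0\} + \max\{c_{\tilde x}^- - z,0\}.
\]
If $c_x^+ < z$, the convexity of $w$ on $[c_x^+,z]$ implies $|w'(z)|(z - c_x^+) \le w(c_x^+) \le M_x^+$.
The other side is analogous, so that
\begin{equation}\label{eq:inactive}
|w'(z)|\,\omega(I_\mu(z)) \le M_x^+ + M_{\tilde x}^- .
\end{equation}
Each $M_x^\pm$ appears in \eqref{eq:inactive} for at most one $z$, and
$\sum_x (M_x^- + M_x^+) \le \frac12\int |w'| \d u \le 1$ by \eqref{eq:ode}.
As $\mu \ne \nu$, there is at least one active point. Summing \eqref{eq:active} and \eqref{eq:inactive} proves the claim. \qed
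\end{proof}

In the proof of part ii) below, we follow the logarithms of the distances between quantiles.
They play a role similar to that of the entropy in \cite{LR} for the uniform target, but they are controlled only on time average.

\begin{theorem}\label{thm:flow}
Let $K = K_\varepsilon$ with $\varepsilon>0$, let $\mu_0,\nu \in \P_2(\R)$, and let $\gamma$ be the Wasserstein gradient flow of $\F_\nu$ starting at $\mu_0$.
\begin{enumerate}[\upshape i)]
\item If $\mu_0$ has finite support, then $\F_\nu$ has a unique minimizer on $\S(\mu_0)$, and $\gamma(t)$ converges to it.
So do the gradient descent iterates $\mu_{j+1} \coloneqq (\Id + \tau v_{\mu_j})_\#\mu_j$ for every step size $\tau \in (0,\varepsilon)$.
\item We have $W_2(\gamma(t),\nu) \to 0$ as $t \to \infty$ if and only if $\nu \in \S(\mu_0)$.
In particular, this holds for every target if $\mu_0$ has no atoms.
\end{enumerate}
\end{theorem}

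\begin{proof}
i) Let $\S(\mu_0) = \S_p$ with $N$ particles, and $\varepsilon = 1$.
The map $\Id + 2\tau w_{\mu_j}$ is strictly increasing by \eqref{eq:ode}, so that the particles remain distinct and ordered.
By \eqref{eq:taylor},
\[
\F_\nu(\mu_{j+1}) \le \F_\nu(\mu_j) - (\tau^{-1} - 1)\,W_2^2(\mu_{j+1},\mu_j).
\]
The sublevel sets of $\F_\nu$ in $\S_p$ are bounded.
Indeed, to the left of the last particle $y_N$ we have $w_\mu \le 1 - p_N/2 - R_{k*\nu}$,
so that $\|w_\mu\| \to \infty$ as $y_N \to \infty$, and similarly as $y_1 \to -\infty$.
Thus the iterates are bounded and their steps tend to zero.
For both the iterates and the flow, the limit points therefore form a nonempty connected set of stationary measures.

A stationary $\mu \in \S_p$ is the unique minimizer on $\S(\mu)$ by Theorem~\ref{thm:stat}, and there are at most $2^{N-1}$ such sets.
Hence there is a single limit point $\mu$.
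Suppose that two particles converge to the same active point of $\mu$.
Since $w_{\tilde\mu}' \to w_\mu'$ uniformly as $\tilde\mu \to \mu$, the velocity field is eventually increasing between them.
Then their positive distance does not decrease, which is a contradiction.
So every active atom of $\mu$ consists of one particle, and $\mu$ is the unique minimizer on $\S_p$ by Theorem~\ref{thm:stat}.

ii) The condition is necessary, as the flow stays in the closed set $\S(\mu_0)$.
Let $\nu \in \S(\mu_0)$.
By Lemma~\ref{lem:compact}, the time averages $\frac1T\int_0^T \delta_{\gamma(t)} \d t$ converge weakly along a sequence $T \to \infty$
to a probability measure $\pi$ on $\P_2(\R)$. It is concentrated on the limit points of $\gamma$, which are stationary.
By Fubini's theorem, almost every $s \in (0,1)$ is a continuity point of $Q_\mu$ for $\pi$-a.e.\ $\mu$.
For two such levels $s < s'$, the function
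\[
a_{s,s'}(\mu) \coloneqq \int_0^1 w_\mu'\bigl((1-\theta)Q_\mu(s) + \theta Q_\mu(s')\bigr) \d\theta
\]
is bounded, Borel measurable and continuous at $\pi$-a.e.\ $\mu$.
If $Q_0(s) < Q_0(s')$, then \eqref{eq:flow} gives
\[
\tfrac{\mathrm d}{\mathrm dt}\log\bigl(Q_t(s') - Q_t(s)\bigr) = 2a_{s,s'}(\gamma(t)).
\]
The logarithm is bounded from above by Lemma~\ref{lem:compact}. Averaging in time, we obtain $\int a_{s,s'} \d\pi \le 0$.

Let $u \in (0,1)$ lie in none of the intervals $I_{\mu_0}(\cdot)$.
Since $\nu \in \S(\mu_0)$, this is true for $\omega$-a.e.\ $u$.
Then $Q_0(s) < Q_0(s')$ whenever $s<u<s'$.
For stationary $\mu$, the function $w_\mu$ vanishes at all quantiles of $\mu$.
Thus $a_{s,s'}(\mu)$ equals zero if $Q_\mu(s) < Q_\mu(s')$, and $w_\mu'(Q_\mu(u))$ otherwise.
It follows that $a_{s,s'}(\mu) \to b_\mu(u)$ as $s \uparrow u$ and $s' \downarrow u$,
and dominated convergence yields $\int b_\mu(u) \d\pi(\mu) \le 0$.
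By Tonelli's theorem,
\[
\iint b_\mu^+ \d\omega \d\pi(\mu) \le \iint b_\mu^- \d\omega \d\pi(\mu).
\]
In view of Lemma~\ref{lem:expansion} and $b_\nu = 0$, this is only possible for $\pi = \delta_\nu$.
Hence $\nu$ is a limit point, and $\F_\nu(\gamma(t))$ decreases to zero.
Then $\nu$ is the only limit point, and Lemma~\ref{lem:compact} gives the convergence. \qed
\end{proof}

\section{Spurious Minimizers for Other Kernels}\label{sec:other}
Now let $K(x,y) = -\psi(x-y)$ be any admissible kernel. Adding a constant, we assume $\psi(0) = 0$.
By the theorem of von Neumann and Schoenberg \cite{vNS},
every continuous, even $\psi$ with $\psi(0)=0$ and conditionally positive definite $K$ has the form
\[
\psi(x) = \beta x^2 + 2\int_{\R\setminus\{0\}} (1 - \cos\xi x) \d\Lambda(\xi),
\]
where $\beta \ge 0$ and $\Lambda$ is a symmetric nonnegative measure with $\int \min\{1,\xi^2\} \d\Lambda < \infty$.
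Here $\beta = 0$, since $\psi''$ vanishes at infinity.
In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the space $L_2(\Lambda)$ of complex-valued functions,
regarded as a real Hilbert space.
The continuous curve $\Xi(x) \coloneqq (\xi \mapsto e^{\mathrm i\xi x} - 1)$ fulfills
\[
\|\Xi(x) - \Xi(y)\|^2 = \psi(x-y), \qquad \mathcal D_K^2(\mu,\nu) = \Bigl\|\int_\R \Xi \d(\mu-\nu)\Bigr\|^2 .
\]
We distinguish two cases.
In the \emph{smooth case} $\int \xi^2 \d\Lambda < \infty$, we have $\psi \in C^2(\R)$ with $\psi''(0)>0$,
and $\Xi$ is continuously differentiable with $\langle\Xi'(x),\Xi'(y)\rangle = \frac12\psi''(x-y)$.
In the \emph{rough case} $\int \xi^2 \d\Lambda = \infty$, Fatou's lemma gives $\psi(x)/x^2 \to \infty$ as $x \to 0$.

The measure $\Lambda$ charges every open interval.
Otherwise, there would be a real Schwartz function $\ne 0$ with integral zero whose Fourier transform vanishes $\Lambda$-a.e.,
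and its normalized positive and negative parts would have discrepancy zero.
Consequently, the differences $\Xi(x) - \Xi(x_0)$, $x \ne x_0$, for fixed $x_0$, together with all $\Xi'(x)$ in the smooth case, are linearly independent.

For a finite set $X \subset \R$, let $V_X$ be the span of $\Xi'(x)$, $x \in X$, in the smooth case, and $V_X \coloneqq \{0\}$ in the rough case.
Let $P_X$ be the orthogonal projection onto $V_X^\perp$.
We place heavy particles near $X$ and observe the energy of a light particle between two of them.

\begin{lemma}\label{lem:light}
Let $X = \{x_1 < \dots < x_n\}$, $J \coloneqq [x_j,x_{j+1}]$ and $\zeta \coloneqq \sum_{i=1}^n \sigma_i\Xi(x_i)$ with real $\sigma_i$ and $\sum_i\sigma_i = 0$.
Assume that $u(y) \coloneqq \langle P_X\zeta,\Xi(y)\rangle$ is not monotone on $J$.
Then there are weights $p$ for $n+1$ particles and a target $\nu$ with at most $n+1$ atoms
such that $\F_\nu$ has a spurious local minimizer on $\S_p$.
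\end{lemma}

\begin{proof}
After possibly replacing $\zeta$ by $-\zeta$, there are $y_1<y_2<y_3$ in $J$ with $u(y_2) > \max\{u(y_1),u(y_3)\}$.
Let $y_*$ minimize $u$ on $J$. We assume $y_* < y_2$, the other case being symmetric.
Put $\zeta_y \coloneqq \Xi(y) - \Xi(y_*) + \zeta$ and
\[
G(y) \coloneqq \|P_X\zeta_y\|^2 = \|P_X(\Xi(y) - \Xi(y_*))\|^2 + 2\bigl(u(y) - u(y_*)\bigr) + \|P_X\zeta\|^2 .
\]
By linear independence, $y_*$ is the unique minimizer of $G$ on $J$.
Multiplying $\zeta$ by a large constant, we achieve $G(y_3) < G(y_2)$. Hence
\begin{equation}\label{eq:levels}
G(y_*) < m \coloneqq \min_{[y_2,x_{j+1}]} G < G(y_2).
\end{equation}
For small $\eta>0$ and $q \coloneqq (1-\eta)/n$, we consider the probability measures
\[
\nu \coloneqq \sum_{i=1}^n (q - \eta\sigma_i)\delta_{x_i} + \eta\delta_{y_*}, \qquad
\mu_{h,y} \coloneqq q\sum_{i=1}^n \delta_{x_i + h_i} + \eta\delta_y,
\]
where $h \in \R^n$ is small and $x_j + h_j \le y \le x_{j+1} + h_{j+1}$.
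The measures $\mu_{h,y}$ lie in $\S_p$ for $p \coloneqq (q,\dots,q,\eta,q,\dots,q)$, and
\[
\F_\nu(\mu_{h,y}) = \|d(h) + \eta\zeta_y\|^2, \qquad d(h) \coloneqq q\sum_{i=1}^n \bigl(\Xi(x_i + h_i) - \Xi(x_i)\bigr).
\]
In the smooth case, $d(h) = q\sum_i h_i\Xi'(x_i) + o(|h|)$.
In the rough case, $\|d(h)\|^2 = q^2\sum_i\psi(h_i) + O(|h|^2)$ because $\psi \in C^2(\R\setminus\{0\})$,
so that $\|d(h)\|/|h| \to \infty$ as $h \to 0$.
In both cases, there are $c,r>0$ independent of $\eta$ such that $\|d(h)\| \ge c|h|$ for $|h| \le r$.
We choose $r$ so small that for $|h| \le r$ the points $x_i + h_i$ and $y_2$ keep their strict order.

Every $G(y)$, $y \in J$, is a limit of values of $\eta^{-2}\F_\nu$ as $\eta \to 0$.
To see this, choose $h = \eta h^0$ such that $d(h)/\eta \to P_X\zeta_y - \zeta_y \in V_X$, with $h^0=0$ in the rough case,
and replace $y$ by the nearest point of $[x_j + h_j, x_{j+1} + h_{j+1}]$.

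Now let $(h^\eta,y^\eta)$ minimize $\F_\nu(\mu_{h,y})$ over the compact set given by $|h| \le r$ and $y_2 \le y \le x_{j+1} + h_{j+1}$.
For the minimal value $m_\eta$, the previous paragraph shows $\limsup_{\eta\to0} \eta^{-2}m_\eta \le m$.
Thus $d(h^\eta)/\eta$ is bounded and $h^\eta = O(\eta)$.
All weak limit points of $d(h^\eta)/\eta$ lie in $V_X$.
In the smooth case, this follows from the expansion of $d$.
In the rough case, we even have $h^\eta = o(\eta)$, and
$\langle d(h),\Xi(z) - \Xi(z')\rangle = O(|h|)$ for all $z,z' \notin X$.
The closed span of these differences contains all $d(h)$, so that $d(h^\eta)/\eta$ converges weakly to zero.

By weak lower semicontinuity of the norm, $\liminf \eta^{-2}m_\eta \ge G(\bar y) \ge m$ along every sequence $\eta\to0$ with $y^\eta \to \bar y$.
Hence $\eta^{-2}m_\eta \to m$ and $G(\bar y) = m$, which implies $\bar y > y_2$ by \eqref{eq:levels}.
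For small $\eta$, the constraints $|h| \le r$ and $y \ge y_2$ are therefore inactive, and $\mu_{h^\eta,y^\eta}$ is a local minimizer on $\S_p$.
It is not a global one, since $G(y_*) < m$. \qed
\end{proof}

For symmetric sets $X$, the monotonicity in the lemma turns into an identity for $\psi$.
In the smooth case, we deduce from it a Markov property of the odd part of $\Xi'$.
The conclusion is in the spirit of Doob's theorem \cite{Doob} that stationary Gaussian Markov processes have exponential covariances.

\begin{theorem}\label{thm:class}
For an admissible kernel $K$, the following are equivalent.
\begin{enumerate}[\upshape i)]
\item For all $\mu_0,\nu \in \P_2(\R)$, the functional $\F_\nu$ has no spurious local minimizer on $\S(\mu_0)$.
\item The same holds for all $\mu_0$ and $\nu$ which are supported on at most seven points each.
\item It holds $K = A K_\varepsilon + A_0$ for some $A>0$, $\varepsilon \ge 0$ and $A_0 \in \R$.
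\end{enumerate}
\end{theorem}

\begin{proof}
Statement iii) implies i) by \cite[Lem~1]{HBGS} for $\varepsilon = 0$ and by Corollary~\ref{cor:local} for $\varepsilon>0$.
Clearly, i) implies ii). Assume ii).

Put $E(y) \coloneqq \Xi(y) + \Xi(-y)$. For $0<a<c<b$, let
\[
\zeta \coloneqq E(b) - E(a) \qquad\text{and}\qquad X \coloneqq \{\pm a,\pm b\} \quad\text{or}\quad X \coloneqq \{\pm a,\pm c,\pm b\}.
\]
The isometry $Uf \coloneqq f(-\cdot)$ of $L_2(\Lambda)$ maps $\Xi(y)$ to $\Xi(-y)$, fixes $\zeta$ and commutes with $P_X$.
Hence $u(y) = \langle P_X\zeta,\Xi(y)\rangle$ is even. By Lemma~\ref{lem:light}, it is monotone on $[-a,a]$, so that
\begin{equation}\label{eq:const}
y \mapsto \langle P_X\zeta,\Xi(y)\rangle \quad\text{is constant on } [-a,a].
\end{equation}

In the rough case, \eqref{eq:const} says that $\psi(b-y) + \psi(b+y) - \psi(a-y) - \psi(a+y)$ is constant for $|y| \le a$.
Differentiating twice at $y=0$ gives $\psi''(a) = \psi''(b)$.
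Letting $b \to \infty$, we get $\psi'' = 0$ on $(0,\infty)$, i.e., $\psi = A\psi_0$. Admissibility forces $A>0$.

In the smooth case, we set $Z(y) \coloneqq E'(y) = \Xi'(y) - \Xi'(-y)$ and
\[
\kappa(y,z) \coloneqq \langle Z(y),Z(z)\rangle = \psi''(z-y) - \psi''(z+y).
\]
The vectors $Z(y)$, $y>0$, are linearly independent and fixed by $U$, whereas $U$ changes the sign of $\Xi'(y) + \Xi'(-y)$.
Thus $P_X\zeta$ is the component of $\zeta = \int_a^b Z(z) \d z$ orthogonal to the vectors $Z(x)$ with $0 < x \in X$.
By \eqref{eq:const},
\begin{equation}\label{eq:orth}
\langle P_X\zeta,Z(y)\rangle = 0, \qquad 0<y<a.
\end{equation}
Let $Z_a(z)$ be the component of $Z(z)$ orthogonal to $Z(a)$, and
\[
\kappa_a(y,z) \coloneqq \langle Z_a(y),Z_a(z)\rangle = \kappa(y,z) - \frac{\kappa(y,a)\,\kappa(a,z)}{\kappa(a,a)}.
\]
For $X = \{\pm a,\pm b\}$, we have
$\rho_b \coloneqq P_X\zeta = \int_a^b Z_a(z) \d z - \alpha(b) Z_a(b)$ with some $\alpha(b) \in \R$, and $\rho_b \ne 0$ by linear independence.
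Denote by $\mathcal W_a$ the span of the functions $\kappa(y,\cdot)$, $0<y<a$, on $(a,\infty)$.

\emph{Step 1: $\dim\mathcal W_a \le 2$.}
Let $Y$ be a linear combination of the functions $b \mapsto \int_a^b \kappa_a(y,z) \d z$, $0<y<a$.
Then $Y(a) = 0$, and $Y = \alpha Y'$ on $(a,\infty)$ by \eqref{eq:orth}.
On a component of $\{Y \ne 0\}$, the continuous function $Y'$ has no zero, so that $|Y|$ increases and the component is unbounded.
Hence $Y'$ does not change its sign on $(a,\infty)$.
A linear space of functions without sign changes has dimension at most one,
since two independent functions can be combined to take both values $\pm1$.
So the functions $\kappa_a(y,\cdot)$ span at most a line, and $\dim\mathcal W_a \le 2$.

\emph{Step 2: $\psi$ is analytic on $(0,\infty)$.}
For odd $\chi \in C_{\mathrm c}^\infty((-a,a))$, the function $\chi*\psi'' = \int_0^a \chi(y)\kappa(y,\cdot) \d y$ on $(a,\infty)$ lies in $\mathcal W_a$.
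These functions form a subspace which is invariant under the second derivative $\partial^2$.
Let $T$ be the characteristic polynomial of $\partial^2$ on this subspace.
Taking derivatives of even mollifiers for $\chi$ and passing to the limit, we obtain
\begin{equation}\label{eq:poly}
T(\partial^2)\,\psi''' = 0 \quad\text{on } (a,\infty), \qquad T \ne 0, \qquad \deg T \le \dim\mathcal W_a,
\end{equation}
in the sense of distributions. Thus $\psi$ is analytic on $(a,\infty)$ for every $a>0$.

\emph{Step 3: $\dim\mathcal W_a \le 1$.}
Fix $0<y<a<b$. Since $\int_a^b \langle\rho_b,Z(c)\rangle \d c = \|\rho_b\|^2 > 0$,
we have $\langle\rho_b,Z(c)\rangle \ne 0$ for all $c$ in a nonempty open subset of $(a,b)$.
For such $c$, let $v \ne 0$ be the component of $Z(c)$ orthogonal to $Z(a)$ and $Z(b)$.
For $X = \{\pm a,\pm c,\pm b\}$, it holds $P_X\zeta = \rho_b - \langle\rho_b,Z(c)\rangle\, v/\|v\|^2$.
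Using \eqref{eq:orth} for both choices of $X$, we get $\langle v,Z(y)\rangle = 0$, which means
\[
\kappa_a(y,c)\,\kappa_a(b,b) = \kappa_a(y,b)\,\kappa_a(c,b).
\]
By Step~2, both sides are analytic in $c \in (a,b)$, so that the identity holds for all $c \in (a,b)$.
Now fix $c$ and let $b \to \infty$. The right-hand side tends to zero and $\kappa_a(b,b) \to \psi''(0) > 0$.
Hence $\kappa_a(y,c) = 0$ for all $0<y<a<c$, and $\mathcal W_a$ is contained in the span of $\kappa(a,\cdot)$.

Finally, \eqref{eq:poly} with $\deg T \le 1$ and analyticity give $\psi^{(5)} = \lambda\psi'''$ on $(0,\infty)$ for some $\lambda \in \R$.
The function $\psi''$ is continuous, positive at zero and vanishes at infinity.
This leaves only $\lambda = \varepsilon^{-2} > 0$ and $\psi''(x) = \psi''(0)\,e^{-|x|/\varepsilon}$.
Since $\psi$ is even, iii) follows. \qed
\end{proof}

\begin{remark}
A convex function has no spurious local minimizers, and these are preserved by homeomorphisms.
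Hence for every Riesz kernel with $r \in (0,2)\setminus\{1\}$, there are a target and weights such that
$\F_\nu$ is not convex in any continuous coordinates on $\S_p$.
In this sense, \cite[Lem~1]{HBGS} has no extension to $r \in (1,2)$.
The same is true for the Gaussian, Laplace and Mat\'ern kernels and for the compactly supported filters of \cite{RQS}, however narrow they are.
\end{remark}

\section{Examples}\label{sec:ex}
We revisit two situations from \cite[Sect.~6]{HBGS}, now with the kernel $K_\varepsilon$, $\varepsilon>0$.

\subsection{Dirac Target}
Let $\mu_0 = \delta_{-1}$ and $\nu = \delta_0$.
For $K_0$, the initial particle immediately spreads into a uniform measure \cite{HBGS}.
For $K_\varepsilon$, we have $\gamma(t) = \delta_{x(t)}$ with $\dot x = -\psi_\varepsilon'(x)$, which gives
\[
x(t) = -\varepsilon\log\bigl(1 + (e^{1/\varepsilon} - 1)\,e^{-t/\varepsilon}\bigr).
\]
The flow converges to $\nu \in \S(\mu_0)$, in accordance with Theorem~\ref{thm:flow}\,ii).

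\subsection{Uniform Target}
Let $\nu$ be the uniform distribution on $[-1,1]$.
By symmetry, $\delta_0$ is stationary.
As it does not minimize $\F_\nu$, the functional is not convex along geodesics by \eqref{eq:taylor}.
This is the same obstruction as for the smooth kernel in \cite{HBGS}.
For $a \in [0,1]$, the measure $\frac12(\delta_{-a} + \delta_a)$ is stationary exactly if
\[
1 - e^{-2a/\varepsilon} + 2\varepsilon e^{-1/\varepsilon}\sinh(a/\varepsilon) - 2a = 0 .
\]
The left-hand side vanishes at $a = 0$ with positive derivative and is negative at $a=1$.
So it has a zero in $(0,1)$.
By Theorem~\ref{thm:stat}, this zero is unique and yields the best approximation of $\nu$ among all empirical measures with two points.
By Theorem~\ref{thm:flow}, every flow of two distinct particles with equal weights converges to it, and every flow from an atomless measure converges to $\nu$.
None of them is caught by $\delta_0$.

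\section{Conclusions}\label{sec:conc}
We determined all admissible kernels on the line whose MMD functionals have no spurious local minimizers for arbitrary targets and fixed weights.
Up to constants, they form the one-parameter family $K_\varepsilon$, $\varepsilon \ge 0$, which starts at the negative distance kernel.
For its smooth members, particle descent and flows from atomless measures converge globally although convexity fails.

Three questions remain open.
Our counterexamples need unequal weights, and we do not know whether the Riesz kernels with $r \in (1,2)$ have spurious minimizers for equal weights.
Further, Theorem~\ref{thm:flow} does not identify the limit if $\mu_0$ has infinite support and $\nu \notin \S(\mu_0)$.
Finally, the averaging argument gives no rate of convergence.

\end{document}
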